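# The matching polytope has extension complexity at least $1.26^n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extension complexity of a polytope is the number of inequalities that a linear program needs to describe it when auxiliary variables are allowed. For the perfect matching polytope of the complete $n$-node graph, Rothvoß proved a lower bound of $2^{\Omega(n)}$, while $\mathrm{poly}(n)\cdot 2^{n/2}$ inequalities are known to suffice.

This leaves open whether the base of the exponential is close to $1$ or close to $\sqrt2$.

We prove a lower bound of $(8/5)^{n/2-o(n)}$. Hence the base is at least $1.264$, and the binary logarithm of the extension complexity lies between $0.339\,n$ and $(0.5+o(1))\,n$ for large $n$. The same lower bound holds for $(1+\alpha/n)$-approximations of the matching polytope, for every fixed $\alpha<2$.

## 1 Introduction

A polytope with very many facets can be the projection of a polytope with few. The *extension complexity* $\mathrm{xc}(P)$ is the least number of facets of a polytope that projects linearly onto $P$. Yannakakis [Yan91] characterized it by non-negative matrix factorizations and ruled out small symmetric formulations for matching and TSP. Fiorini, Massar, Pokutta, Tiwary and de Wolf [FMP+12] removed the symmetry assumption for TSP through a $2^{\Omega(n)}$ bound for the correlation polytope. Kaibel and Weltge [KW15] later strengthened that bound to $1.5^n$.

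Our subject is the *perfect matching polytope* $P_{PM}(n)$, the convex hull of the perfect matchings of the complete graph $(V,E)$ on an even number $n$ of nodes. By Edmonds [Edm65],
$$P_{PM}(n)=\{x\in\mathbb R^E_{\ge0}\mid x(\delta(v))=1\ \ \forall v\in V;\ \ x(\delta(U))\ge1\ \ \forall U\subseteq V,\ |U|\text{ odd}\},$$
where $\delta(U)$ consists of the edges leaving $U$. We write $P_M(n)$ for the convex hull of all matchings.

Rothvoß [Rot17] proved that $\mathrm{xc}(P_{PM}(n))\ge 2^{\Omega(n)}$. Braun and Pokutta [BP15] extended this to approximations within a factor $1+\alpha/n$ for $\alpha<1$, and Sinha [Sin18] treated coarser approximations. Recently OpenAI [Ope26] showed that semidefinite formulations need size $2^{\Omega(n)}$ as well. In the other direction, Faenza, Fiorini, Grappe and Tiwary [FFGT12] constructed a linear formulation of size $\mathrm{poly}(n)\cdot2^{n/2}$.

These lower bounds are stated with unspecified constants in the exponent. In [Rot17], for instance, the constant comes from a compactness argument about distributions on the perfect matchings of a block of $996$ nodes. We know of no earlier result that excludes a formulation of size $1.01^n$.

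### 1.1 Our contribution

We determine the exponent up to a factor smaller than $1.5$.

**Theorem 1.** *For even $n$ one has $\mathrm{xc}(P_{PM}(n))\ge(8/5)^{n/2-o(n)}$. In particular, the extension complexity exceeds $2^{0.339n}>1.264^n$ for all large even $n$.*

A variant of Yannakakis' reduction transfers the bound to tours.

**Corollary 2.** *The TSP polytope on $n$ nodes has extension complexity at least $(8/5)^{n/4-o(n)}$.*

The exponent does not deteriorate when the odd-set inequalities are slightly relaxed.

**Corollary 3.** *Fix $0<\alpha<2$ and let $n$ be even. Every polytope $K$ with $P_M(n)\subseteq K\subseteq(1+\frac\alpha n)P_M(n)$ satisfies $\mathrm{xc}(K)\ge(8/5)^{n/2-o(n)}$.*

Both corollaries are proved in Section 5. Our results concern linear formulations only, and they do not close the gap to $2^{n/2}$.

## 2 Our approach

The *non-negative rank* $\mathrm{rk}_+(S)$ is the least number of non-negative rank-one matrices that sum to $S$. We use one direction of the factorization theorem.

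**Theorem 4** ([Yan91]; see [BFPS12] for this form). *Let $x_j$ be points of a polytope $K$ and let $a_i^Tx\le b_i$ be inequalities valid for $K$. Then the matrix $(b_i-a_i^Tx_j)_{ij}$ has non-negative rank at most $\mathrm{xc}(K)+1$.*

Let $n=2m$. Logarithms are binary. For an odd set $U$ and a perfect matching $M$, put $\ell=\ell(U,M):=|\delta(U)\cap M|$. An edge outside $\delta(U)$ is *uncut*, and $M^\circ:=M\setminus\delta(U)$. The inequalities $x(\delta(U))\ge\gamma$ have the slack matrix
$$S^\gamma_{UM}:=\ell(U,M)-\gamma .$$
Thus Theorem 1 is a consequence of the following statement.

**Theorem 5.** *For each fixed $0<\gamma<1$ one has $\mathrm{rk}_+(S^\gamma)\ge(8/5)^{m-o(m)}$.*

Fix $\gamma$, a constant $0<c<\log\frac85$, and a constant $0<\varepsilon<\frac1{10}$ that is small enough in terms of $c$. The notation $O(\varepsilon)$ hides absolute constants. Other implicit constants may depend on $\gamma,c,\varepsilon$.

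Here is the idea, informally. Suppose a rank-one factor forces $j$ edges to cross the cut and gives relative weight $\Lambda$ to each further crossing edge. Its average over the entries with $\ell$ crossing edges then behaves like the $j$th derivative of $\Lambda^\ell$. Such functions with $\Lambda\ge\frac12+\varepsilon$ cannot add up to $\ell-\gamma$ on the odd integers. A factor with $\Lambda\le\frac12$, on the other hand, reveals about $\log\frac{2}{1+\Lambda^2}\ge\log\frac85$ bits per edge, so there must be many such factors.

Weighting entries by their number of crossing edges and reducing to a subgraph of constant size are ideas of Rothvoß [Rot17]. Treating the factor as a random variable follows [BM13, BP15]. We reveal the cut and the matching in opposite orders, as in the direct sum argument of [BBCR10], and we gain independence by conditioning, as in correlation rounding [RT12]. The weights below imitate evaluation at the impossible value $\ell=0$, in the spirit of Grigoriev [Gri01].

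**Lemma 6.** *There is an odd real polynomial $w(z)=\sum_\ell w_\ell z^\ell$ of some degree $d$ such that $w^{(j)}(\frac12+\varepsilon)>0$ for $j=0,\dots,d$, and $\gamma w(1)-w'(1)=1$.*

*Proof.* Let $\Delta$ be the closed complex disc of radius $\frac12$ around $z_0:=\frac12+\varepsilon$. It is disjoint from $-\Delta$. By Runge's theorem, for every $\xi>0$ some polynomial $s$ is within $\xi$ of $1$ on $\Delta$ and within $\xi$ of $-1$ on $-\Delta$. By symmetrizing we may take $s$ odd and real. Cauchy's estimate bounds the $j$th Taylor coefficient of $s-1$ at $z_0$ by $\xi2^j$ in absolute value.

The function
$$u(z):=\frac1{1+\varepsilon-z}-\frac1{1+\varepsilon+z}=2\sum_{\ell\text{ odd}}\frac{z^\ell}{(1+\varepsilon)^{\ell+1}}$$
has $j$th Taylor coefficient larger than $2^j$ at $z_0$. So all derivatives of $s+\xi u$ at $z_0$ are positive. As $\xi\to0$, the value of $s+\xi u$ at $1$ tends to $1$ and its derivative there tends to $0$. Fix $\xi$ so that $\gamma$ times the value exceeds the derivative.

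Now truncate the series of $u$ at a large odd degree $d>\deg s$. The inequality at $1$ and the positivity of the derivatives of order at most $\deg s$ persist by convergence. The remaining derivatives up to order $d$ are positive because the series has non-negative coefficients. Finally, rescale. ∎

Define the *reward* $\omega(\ell):=-2^\ell(\ell-\gamma)w_\ell$ and put $C:=\max\{1,\max_\ell|\omega(\ell)|\}$. The reward vanishes for $\ell>d$, and
$$\sum_{\ell\text{ odd}}2^{-\ell}\omega(\ell)=1. \tag{1}$$

We will cut a factorization into pieces that live on $2N$ nodes, for a large constant $N$.

**Definition 1.** A *local factor* on $2N$ nodes is a triple $(f,g,\theta)$. Here $f\ge0$ is a non-zero function on odd sets, $g\ge0$ is a non-zero function on perfect matchings, and $\theta_e\in[0,1]$ for each edge $e$. The factor defines the probability distribution
$$\mu(U,M)\ \propto\ f(U)\,g(M)\cdot\frac{2^{-\ell}}{(\ell-\gamma)\binom N\ell}. \tag{2}$$
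For an uncut edge $e$, let $\theta(e,U):=\theta_e$ if $e\subseteq U$, and $\theta(e,U):=1-\theta_e$ otherwise. The *defect* of the factor is
$$\mathbb E_\mu\Big[\sum_{e\in M^\circ}\Big|\frac{f(U)}{f(U)+f(U\triangle e)}-\theta(e,U)\Big|\Big].$$

A small defect says that the side on which an uncut edge lies hardly depends on the rest of the cut.

**Definition 2.** A *test* is a function $\Phi(U,M)\ge0$ such that, for all $U$ and $Z$, its average over the perfect matchings $M$ with $M\cap\delta(U)=Z$ is at most $1$. Given a local factor and a test, a pair $(U,M)$ is *expensive* if
$$\Phi(U,M)\cdot\prod_{e\in M^\circ}2\,\theta(e,U)>2^{(c+9\varepsilon)N}.$$
It is *unbalanced* if $\big||U|-N\big|>\varepsilon N$.

The proof rests on two lemmas. The first says that a local factor can collect reward only by putting mass on such pairs.

**Lemma 7.** *Let $\eta>0$. For every large enough $N$ there is $\zeta>0$ such that each local factor on $2N$ nodes with defect at most $\zeta$ has a test with*
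$$\mathbb E_\mu[\omega(\ell)]\le\eta+C\cdot\mu(\text{expensive or unbalanced}).$$

The second says that a small factorization cannot afford them.

**Lemma 8.** *Suppose that $\mathrm{rk}_+(S^\gamma)\le2^{cm}$ for infinitely many $m$, and let $\eta>0$. For every large enough even $N$ and every $\zeta>0$ there are finitely many local factors on $2N$ nodes with defect at most $\zeta$, with distributions $\mu_a$ and weights $\pi_a\ge0$, $\sum_a\pi_a\le1$, such that*

*(a) $\sum_a\pi_a\,\mathbb E_{\mu_a}[\omega(\ell)]\ge1-C\eta$;*

*(b) $\sum_a\pi_a\,\mu_a(\text{expensive or unbalanced})\le\eta$ for every choice of one test per factor.*

If the hypothesis of Lemma 8 held, the two lemmas would give $1-C\eta\le\eta+C\eta$. This is false for $\eta=\frac1{4C}$. Hence $\mathrm{rk}_+(S^\gamma)>2^{cm}$ for all large $m$. As $c<\log\frac85$ was arbitrary, Theorem 5 follows.

## 3 The reward of a local factor

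This section proves Lemma 7. Until Section 3.5 we consider a local factor with defect zero. All estimates are uniform over such factors as $N\to\infty$.

### 3.1 The structure of factors without defect

Let $G$ be the graph of all edges that occur in a matching $M$ with $g(M)>0$. Let $G^*$ be the spanning subgraph with edges $\{e\in G\mid0<\theta_e<1\}$. For every $e\in G$ and every odd set $U$ that does not cut $e$, we have
$$f(U)=\theta(e,U)\cdot\big(f(U)+f(U\triangle e)\big). \tag{3}$$
Indeed, the identities for $U$ and for $U\triangle e$ are equivalent. They are trivial if both values of $f$ vanish, and otherwise they hold because the defect is zero.

**Lemma 9.** *Let $X$ be the node set of a non-bipartite component of $G^*$. There are numbers $a_v>0$ and a function $F\ge0$ such that $f(U)=F(U\setminus X)\prod_{v\in U\cap X}a_v$ for all odd $U$.*

*Proof.* Take a spanning tree of the component and one more edge that closes an odd cycle. On these $|X|$ edges, solve $a_ua_v=\theta_{uv}/(1-\theta_{uv})$. After taking logarithms this is a square linear system, and the odd cycle makes it non-singular. By (3), the ratio $f(U)/\prod_{v\in U\cap X}a_v$ is invariant under $U\mapsto U\triangle e$ whenever $e$ is one of these edges and is uncut.

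Let $X',X''$ be the color classes of the tree. Place a token on each node of $(X'\cap U)\cup(X''\setminus U)$. A move on a tree edge slides a token to an empty neighbor. Such moves connect all placements with the same number of tokens, since the transpositions along a tree generate the symmetric group. A move on the extra edge creates or deletes two tokens. So the ratio depends only on $U\setminus X$ and on the parity of the number of tokens. Since $|U|$ is odd, $U\setminus X$ determines that parity. ∎

Given $U$, call a node *flexible* if it lies in a non-bipartite component of $G^*$ or meets at least three uncut edges of $G^*$.

**Lemma 10.** *If $f(U)>0$, then every uncut edge of $G$ between two flexible nodes belongs to $G^*$.*

*Proof.* Let $e=uv$ be such an edge. We find a set $U'$ with $f(U')>0$ in which both $u$ and $v$ have changed sides. If $u,v$ lie in the same non-bipartite component, take $U':=U\triangle e$ and use Lemma 9.

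Otherwise choose partners $u',v'$ so that all four nodes are distinct. A node in a non-bipartite component takes another node of that component. Any other flexible node takes a neighbor along an uncut edge of $G^*$. By Lemma 9 and (3), the set $U':=U\triangle\{u,u'\}\triangle\{v,v'\}$ has $f(U')>0$.

Now (3) gives $\theta(e,U)>0$ and $\theta(e,U')>0$, which means $0<\theta_e<1$. ∎

### 3.2 The notion of good atoms

Let $X$ be a largest non-bipartite component of $G^*$, with weights $a_v$ from Lemma 9. Put $X:=\emptyset$ if there is no such component. An *atom* is the set of all pairs $(U,M)$ with a prescribed $M$ and a prescribed $U\setminus X$. Given an atom, define for each $e=uv\in M$ with $u\in X$
$$\lambda_e:=\begin{cases}\dfrac{a_u+a_v}{1+a_ua_v}&\text{if }v\in X,\\[2mm] a_u&\text{if }v\notin X\text{ and }v\notin U,\\ 1/a_u&\text{if }v\notin X\text{ and }v\in U.\end{cases}$$
This is the weight of the crossing states of $e$ divided by the weight of its uncut states. Put $\lambda_e:=0$ for edges that miss $X$, and $\lambda'_e:=\min\{\lambda_e,2/\varepsilon\}$.

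**Definition 3.** An atom is *good* if $\sum_{e\in M}\lambda_e'\ge(\frac12+2\varepsilon)N$, and *bad* otherwise.

### 3.3 Contribution of good atoms

**Lemma 11.** *For large $N$, each good atom contributes at most $0$ to $\mathbb E_\mu[\omega(\ell)]$.*

*Proof.* Let $j_0$ be the number of crossing edges that miss $X$. Sum $z^{\ell(U,M)}\prod_{v\in U\cap X}a_v$ over all choices of $U\cap X$, of either parity. The result is a positive multiple of
$$P(z):=z^{j_0}\prod_{e\in M}(1+\lambda_ez).$$
The odd sets $U$ are exactly those with odd $\ell$, and $w$ is odd. By (2), the contribution of the atom is therefore a non-negative multiple of $-\mathcal W(P)$, where
$$\mathcal W\Big(\sum_\ell P_\ell z^\ell\Big):=\sum_{\ell\le d}\frac{w_\ell P_\ell}{\binom N\ell}.$$

Write $1+\lambda_ez=(1+\lambda'_ez)+(\lambda_e-\lambda_e')z$ and expand. This expresses $P$ as a non-negative combination of polynomials $Q(z)=z^j\prod_{e\in M'}(1+\lambda_e'z)$, where $M'$ omits at most $j$ edges of $M$. If $j>d$, then $\mathcal W(Q)=0$.

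If $j\le d$, then $\Lambda:=\frac1N\sum_{e\in M'}\lambda'_e$ lies in $[\frac12+\varepsilon,\frac2\varepsilon]$ for large $N$. As the $\lambda_e'$ are bounded, their $k$th elementary symmetric function is $N^k(\Lambda^k/k!+O(1/N))$ for $k\le d$. Thus
$$\mathcal W(Q)=N^{-j}\big(w^{(j)}(\Lambda)+O(1/N)\big).$$
Taylor's formula and Lemma 6 give $w^{(j)}(\Lambda)\ge w^{(j)}(\frac12+\varepsilon)>0$. Hence $\mathcal W(Q)>0$ for large $N$. ∎

### 3.4 Contribution of bad atoms

We build a test under which almost all balanced pairs with $\ell\le d$ in bad atoms are expensive. To normalize it we need an estimate whose proof follows Radhakrishnan's entropy proof of Brégman's theorem [Rad97].

**Lemma 12.** *Let $K$ assign weights in $[0,A]$ with average $\bar K$ to the edges of the complete graph on $2h\ge4$ nodes. For a uniform perfect matching $M$,*
$$\mathbb E\Big[\prod_{e\in M}K(e)\Big]\le\prod_{j=1}^h\Big(\bar K+\frac A{2j-1}\Big).$$

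*Proof.* Call the left side $\Gamma$ and assume $\Gamma>0$. Draw an ordered perfect matching with probability proportional to its weight. Its relative entropy with respect to the uniform ordered matching is $\mathbb E[\sum_e\log K(e)]-\log\Gamma$.

Let $K_j$ be the average edge weight among the uncovered nodes when $j$ edges remain to be drawn. By Jensen's inequality, the conditional relative entropy of the next edge $e$ is at least $\mathbb E[\log K(e)]-\log K_j$. The chain rule gives $\log\Gamma\le\sum_j\mathbb E[\log K_j]\le\sum_j\log\mathbb E[K_j]$.

Given the unordered matching, the uncovered nodes are the union of $j$ random matching edges. A random pair of them is a matching edge with probability $\frac1{2j-1}$. Each of the $h(2h-2)$ other pairs has probability $\frac{2j-2}{2j-1}\cdot\frac1{h(2h-2)}\le1/\binom{2h}2$. Hence $\mathbb E[K_j]\le\bar K+\frac A{2j-1}$. ∎

**The test.** Fix $U$ with $f(U)>0$ and a possible set $Z=M\cap\delta(U)$ with $|Z|\le d$. Let $V_+$ and $V_-$ be the nodes inside and outside $U$ that $Z$ does not cover. Let $X_1,X_2,\dots$ be the non-bipartite components of $G^*$ other than $X$. Put $x_\pm:=|X\cap V_\pm|$ and $x_{i,\pm}:=|X_i\cap V_\pm|$, and define
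$$\kappa_i:=\frac{x_{i,+}+\varepsilon N}{x_{i,-}+\varepsilon N}\quad\text{if }|X_i|\ge\varepsilon N,\qquad\kappa_i:=1\quad\text{otherwise.}$$
As $(U,Z)$ varies, the vector $\kappa$ takes at most $(2N+1)^{4/\varepsilon}$ values. Let $\hat a_v$ be the point of $[\varepsilon,1/\varepsilon]$ closest to $a_v$.

We replace $\theta$ by a simpler prediction $\hat\theta$. For $e=uv\in G^*$, set the odds $\hat\theta_e/(1-\hat\theta_e)$ equal to $\hat a_u\hat a_v$ inside $X$, to $\kappa_i$ inside $X_i$, and to $1$ in bipartite components. On $G\setminus G^*$ set $\hat\theta_e:=\theta_e$. Give each uncut edge the weight
$$K(e):=1/\hat\theta(e,U)\quad\text{if }e\in G,\qquad K(e):=0\quad\text{if }e\notin G.$$
By (3), the uncut edges of $G\setminus G^*$ have weight $1$. All weights are at most $2/\varepsilon^2$.

Let $\Gamma(U,Z)$ be the average of $\prod_{e\in M^\circ}K(e)$ over the matchings with $M\cap\delta(U)=Z$, and define
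$$\Phi(U,M):=\frac1{\Gamma(U,Z)}\prod_{e\in M^\circ}K(e).$$
We put $\Phi:=0$ if $f(U)=0$, if $|Z|>d$, or if $\Gamma(U,Z)=0$. By construction $\Phi$ is a test.

For $v\in X$, let $t_v:=1/\hat a_v$ if $v\in U$ and $t_v:=\hat a_v$ otherwise. Then $K(uv)\le1+t_ut_v$ inside $X$. Put $T_\pm:=\sum_{v\in X\cap V_\pm}t_v$.

**Lemma 13.** *If $\big||U|-N\big|\le\varepsilon N$ and $T_\pm\le(\frac12+5\varepsilon)N$, then $\Gamma(U,Z)\le(\frac54+O(\varepsilon))^N$ for large $N$.*

*Proof.* We sum $K(uv)-1$ over the ordered pairs of distinct nodes that lie both in $V_+$ or both in $V_-$. By Lemma 10, two flexible nodes have weight $0$ unless they are adjacent in $G^*$.

- A pair containing an inflexible node has weight at most $1$, unless it is an edge of $G^*$ and has weight $2$. An inflexible node meets at most two such edges. These pairs contribute at most $O(N)$.
- Suppose a bipartite component has $y$ flexible nodes on one side of the cut. At most $y^2/2$ ordered pairs among them have weight $2$, and the others have weight $0$. They contribute at most $y$, so $O(N)$ in total.
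- The pairs inside $X$ contribute at most $T_+^2+T_-^2$.
- The pairs inside $X_i$ contribute at most $x_{i,+}^2/\kappa_i+\kappa_ix_{i,-}^2\le2x_{i,+}x_{i,-}+\varepsilon N|X_i|$.
- The pairs between $X$ and $X_i$ have weight $0$. Since $x_++x_-\ge|X_i|-2d$, they contribute
$$-2(x_+x_{i,+}+x_-x_{i,-})\le-2(|X_i|-2d)\min\{x_{i,+},x_{i,-}\}\le-2x_{i,+}x_{i,-}+4d|X_i|.$$
- All other pairs have weight $0$.

The total is at most $T_+^2+T_-^2+2\varepsilon N^2+O(N)\le(\frac12+O(\varepsilon))N^2$. Since $|V_\pm|=(1+O(\varepsilon))N$, the average weights on the two sides satisfy $\bar K_++\bar K_-\le\frac52+O(\varepsilon)$. Lemma 12, applied to each side, yields
$$\Gamma(U,Z)\le O(1)\cdot(\bar K_++\varepsilon)^{|V_+|/2}(\bar K_-+\varepsilon)^{|V_-|/2}.$$
The weighted inequality of arithmetic and geometric means finishes the proof. ∎

We claim that the pairs in bad atoms with $\ell\le d$, apart from a set of $\mu$-measure $o(1)$, satisfy
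$$T_\pm\le(\tfrac12+5\varepsilon)N\qquad\text{and}\qquad\prod_{e\in M^\circ}\hat\theta(e,U)\le2^{\varepsilon N}\prod_{e\in M^\circ}\theta(e,U). \tag{4}$$

For the first inequality, condition on a bad atom, on $Z$, and on which endpoints of $Z$ lie in $U$. The uncut matching edges $uv$ inside $X$ then choose their sides independently, with odds $a_ua_v$. All other edges are fixed. Each edge $e$ contributes at most $2/\varepsilon$ to $T_+$. With $a$ in place of $\hat a$, its expected contribution would be at most $\lambda_e$, and passing to $\hat a$ adds at most $2\varepsilon$. So $\mathbb E[T_+]\le\sum_e(\lambda'_e+2\varepsilon)\le(\frac12+4\varepsilon)N$, and the variance is $O(N)$. The same holds for $T_-$, and Chebyshev's inequality applies.

For the second inequality, condition on $M$, on $Z$, and on which endpoints of $Z$ lie in $U$. Applying (3) to each edge of $M^\circ$ in turn shows that $U$ has conditional probability $\prod_{e\in M^\circ}\theta(e,U)$. For a fixed vector $\kappa$, the product $\prod_{e\in M^\circ}\hat\theta(e,U)$ is a probability distribution as well. By Markov's inequality, the bound fails for this $\kappa$ with probability at most $2^{-\varepsilon N}$. A union bound over the polynomially many values of $\kappa$ proves the claim.

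By Lemma 13, a balanced pair in the support of $\mu$ with $\ell\le d$ that satisfies (4) has
$$\Phi(U,M)\prod_{e\in M^\circ}2\,\theta(e,U)\ \ge\ \frac{2^{N-d-\varepsilon N}}{(\frac54+O(\varepsilon))^N}\ >\ 2^{(c+9\varepsilon)N}.$$
This is the only place where we use that $c<\log\frac85$ and that $\varepsilon$ is small in terms of $c$. Together with Lemma 11 we obtain, for large $N$,
$$\mathbb E_\mu[\omega(\ell)]\le C\cdot\mu(\text{bad atom and }\ell\le d)<\eta+C\cdot\mu(\text{expensive or unbalanced}). \tag{5}$$

### 3.5 Factors with small defect

Fix $N$ and scale $f$ and $g$ to have sum $1$. The local factors then form a compact set, on which $\mu$ and the defect are continuous. For a fixed test, an expensive pair stays expensive under small changes of $\theta$. So each factor with defect zero has an open neighborhood on which the left side of (5) remains smaller than the right side, with the same test. Outside the union of these neighborhoods the defect is bounded away from zero. Choosing $\zeta$ below that bound proves Lemma 7. ∎

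## 4 From a factorization to local factors

This section proves Lemma 8. Along an infinite sequence of values of $m$ we are given non-zero, non-negative functions with
$$\ell(U,M)-\gamma=\sum_{R=1}^rf_R(U)\,g_R(M),\qquad r\le2^{cm}.$$
Scale them so that $\max f_R=1$, which implies $g_R\le m$. In this section $o(1)$ refers to $m\to\infty$.

### 4.1 The concept of scores

Consider the following experiment.

1. Pick an odd $\ell\le\sqrt m$ with probability proportional to $2^{-\ell}$.
2. Pick a uniform pair $(U,M)$ with $\ell$ crossing edges, and let $Z:=M\cap\delta(U)$.
3. List $M^\circ$ in a uniformly random order $e_1,\dots,e_{m-\ell}$.
4. Pick an index $R$ with probability $f_R(U)g_R(M)/(\ell-\gamma)$.

By (1) we have $\mathbb E[\omega(\ell)]\ge1$ for large $m$. Let $b_j$ be the indicator of $e_j\subseteq U$, and write $e_{\le i}:=(e_1,\dots,e_i)$. The order is uniform even given $(R,U,M)$, so the edges $e_j$ are exchangeable. A *time* is an integer $0\le i<m':=m-2\lceil\sqrt m\rceil$.

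For an uncut edge $e$ disjoint from $e_1,\dots,e_i$, define
$$q_i(e):=\frac{\Pr[e_{i+1}=e\mid R,U,e_{\le i}]}{\Pr[e_{i+1}=e\mid U,e_{\le i}]},\qquad p_i(e):=\frac{F_i(U)}{F_i(U)+F_i(U\triangle e)}.$$
Here $F_i(U)$ is the sum of $f_R$ over the $2^i$ sets obtained from $U$ by moving any of $e_1,\dots,e_i$ to the other side. Where these expressions are undefined, we set $q_i:=1$ and $p_i:=\frac12$. The *score* of $e$ at time $i$ is
$$s_i(e):=\log(q_i(e)+\varepsilon)+\log(2p_i(e)+\varepsilon)\ \ge\ 2\log\varepsilon.$$
The function $s_i$ is determined by $(R,U,e_{\le i})$.

Moving uncut matching edges to the other side changes neither $\ell$ nor $g_R(M)$. This gives the following fact.

> $(*)$ Let $j>i$. Condition on $R$, $e_{\le i}$, $e_j$, and the part of $U$ outside $e_1\cup\dots\cup e_i\cup e_j$. Then the actual value of $b_j$ has conditional probability $p_i(e_j)$. This remains true if we also condition on any function of $M$ and the order.

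A small factorization has a small total score.

**Lemma 14.** *The sum $\Sigma:=\sum_{i<m'}s_i(e_{i+1})$ satisfies $\mathbb E[2^{\Sigma/2}]\le(1+\varepsilon)^m\,m\sqrt r/(1-\gamma)$.*

*Proof.* Let $\mathbb E_0$ denote expectation over steps 1–3. For a fixed index $R$ put
$$A_R:=\prod_{i<m'}(q_i(e_{i+1})+\varepsilon),\qquad B_R:=\prod_{i<m'}(2p_i(e_{i+1})+\varepsilon).$$
Averaging over $e_{m'},\dots,e_1$, in this order, gives $\mathbb E_0[A_R\mid U]=(1+\varepsilon)^{m'}$. Given $M$ and the order, the bits $b_j$ are independent and uniform under $\mathbb E_0$, and $p_i(e_{i+1})$ does not depend on $b_1,\dots,b_i$. Averaging over $b_1,\dots,b_{m'}$, in this order, gives $\mathbb E_0[B_R\mid M]=(1+\varepsilon)^{m'}$. By Cauchy–Schwarz,
$$\mathbb E[2^{\Sigma/2}]\le\frac1{1-\gamma}\sum_R\mathbb E_0\big[f_R\sqrt{A_R}\cdot g_R\sqrt{B_R}\big]\le\frac{(1+\varepsilon)^m}{1-\gamma}\sum_R\sqrt{\mathbb E_0[f_R^2]\,\mathbb E_0[g_R^2]}.$$
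We have $f_R^2\le f_R$ and $g_R^2\le mg_R$. Moreover $\sum_R\mathbb E_0[f_R]\,\mathbb E_0[g_R]\le m$, because it is an average of entries of $S^\gamma$. By Cauchy–Schwarz again, the last sum in the display is at most $m\sqrt r$. ∎

Since $2\log(1+\varepsilon)<2.89\,\varepsilon$, the inequalities of Jensen and Markov give, for large $m$,
$$\mathbb E[\Sigma]\le(c+2.9\varepsilon)m'\qquad\text{and}\qquad\Pr[\Sigma>(c+2.9\varepsilon)m']=o(1). \tag{6}$$

### 4.2 The behavior at a random time

**Lemma 15.** *Fix $J\in\mathbb N$. Each of the following quantities is $o(1)$ on average over the times $i$:*

*(a) the expected total variation distance between the law of $(e_{i+1},\dots,e_{i+J})$ given $(R,U,Z,e_{\le i})$, and the law of $J$ independent copies of $e_{i+1}$ given $(R,U,e_{\le i})$;*

*(b) $\max_{i\le k<j\le i+J}\ \mathbb E\,|p_k(e_j)-p_i(e_j)|$.*

*Proof.* (a) Put $H_i:=H(e_{i+1}\mid R,U,e_{\le i})$ and $I_i:=I(e_{i+1};Z\mid R,U,e_{\le i})$. By exchangeability and the chain rule, the expected relative entropy between the two laws equals
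$$\sum_{k=0}^{J-1}(H_i-H_{i+k}+I_{i+k}).$$
Sum this over $i$. The entropies telescope, and $0\le H_i\le2\log n$. Also $\sum_iI_i\le H(Z)=O(\sqrt m\log n)$. So the average is $o(1)$, and Pinsker's inequality gives the claim.

(b) The number $h_k:=\mathbb E[\log(1/p_k(e_j))]$ does not depend on $j>k$. By $(*)$, it is the entropy of $b_j$ given $R$, $M$, the order, and $U$ outside $e_1\cup\dots\cup e_k\cup e_j$. Thus $h_k$ is non-decreasing and lies in $[0,1]$, and $h_k-h_i$ is the expected relative entropy between the predictions at times $i$ and $k$. By Pinsker's inequality the quantity in (b) is at most $\sqrt{h_{i+J}-h_i}$. Its average is at most $\sqrt{J/m'}$. ∎

### 4.3 Cheap times

Let $B,N,L$ be constants, with $N>d$ even. A time $i$ is *cheap* if
$$\sum_{k=1}^N\min\{s_i(e_{i+k}),B\}\le(c+5\varepsilon)N .$$
This event is determined by $(R,U,e_{\le i+N})$.

Put $j:=i+N+L$. If $\ell<N$, the *window* at time $i$ consists of $Z$ and the *window edges* $e_{j+1},\dots,e_{j+N-\ell}$. Together they cover a set $W$ of $2N$ nodes.

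**Lemma 16.** *Let $\eta>0$. After passing to a subsequence of $m$, there are constants $\nu\in\mathbb N$ and $B$ such that the following holds for all large $N$, all $L$, and all sufficiently large $m$.*

*(a) Among $\nu$ independent uniform times, at least one is cheap with probability at least $1-\eta/2$.*

*(b) For a uniform time $i$, the probability that $i$ is cheap, $\ell<N$, and the scores $s_i$ of the window edges sum to more than $(c+8\varepsilon)N$ is at most $\eta/(4\nu)$.*

*Proof.* Let $\beta:=\varepsilon/(c+4\varepsilon+2\log\frac1\varepsilon)$, and choose $\nu$ with $(1-\beta)^\nu\le\eta/4$.

For uniform $i$, the variable $Y_m:=s_i(e_{i+1})$ is bounded below and has bounded mean by (6). Along a subsequence it converges in distribution to a variable $Y$, which has finite mean by Fatou's lemma. Choose $B>0$ with $\mathbb E[(Y-B)_+]\le\varepsilon\eta/(8\nu)$.

Let $\bar s_i$ be the average of $\min\{s_i(e),B\}$ over $M^\circ\setminus\{e_1,\dots,e_i\}$. Given $(R,U,M,e_{\le i})$, the edges in any $k\le N$ prescribed later positions are a uniform sample without replacement from this set. By Chebyshev's inequality, their truncated scores sum to
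$$k\bar s_i\pm\varepsilon N,\quad\text{except with probability }O_B(1/N). \tag{7}$$

(a) The terms $\min\{s_i(e_{i+1}),B\}-\bar s_i$ are bounded martingale differences. So (6) implies that the average of $\bar s_i$ over all times is at most $c+3\varepsilon$, with probability $1-o(1)$. As $\bar s_i\ge2\log\varepsilon$, at least a $\beta$-fraction of the times then have $\bar s_i\le c+4\varepsilon$. By (7), no sampled time is cheap with probability at most $(1-\beta)^\nu+\nu\cdot O_B(1/N)+o(1)$.

(b) Apply (7) twice. Outside an event of probability $O_B(1/N)$, a cheap time has $\bar s_i\le c+6\varepsilon$, and the truncated scores of its window edges sum to at most $(c+7\varepsilon)N$. For each fixed $k\ge1$, the score $s_i(e_{i+k})$ has the law of $Y_m$. By Markov's inequality, truncation removes more than $\varepsilon N$ from the window with probability at most
$$\tfrac1\varepsilon\,\mathbb E\big[\min\{(Y_m-B)_+,N\}\big]\le\frac{\eta}{8\nu}+o(1).$$
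Here weak convergence applies because the function of $Y_m$ is bounded and continuous. ∎

### 4.4 Generating the local factors

We are given $\eta$, a large even $N$, and $\zeta$. We choose $L$ large in terms of these, and then $m$ large. Put $\xi:=\sqrt{2N/L}$.

Draw $\nu$ independent uniform times and sort them as $i_1\le\dots\le i_\nu$. For the moment fix these times and an index $t\in\{1,\dots,\nu\}$. Let $i:=i_t$ and $j:=i+N+L$. Let $\mathcal E$ be the event that $i_t$ is cheap and $i_1,\dots,i_{t-1}$ are not. It is determined by $(R,U,e_{\le i+N})$. In the next two steps all probabilities are conditional on $\ell<N$.

**The context.** Let $W':=W\setminus e_{j+1}$. For $i+N\le k\le j$, define
$$\mathcal C_k:=\big(R,\ e_{\le j},\ W,\ U\setminus(W\cup e_1\cup\dots\cup e_k)\big).$$
The pair $\Xi:=(U\cap W',\mathbf 1_{\mathcal E})$ has entropy at most $2N$ given $W'$. Condition on $R$, $e_{\le j+1}$, $W'$, and the part of $U$ outside $W'\cup e_1\cup\dots\cup e_{j+1}$. Then reveal $b_{j+1},b_j,\dots,b_{i+N+1}$ one at a time. In the term of the chain rule that reveals $b_{k+1}$, exchange the positions $k+1$ and $j+1$ of the order. This changes neither the distribution nor $\Xi$, so
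$$\sum_{k=i+N}^jI(b_{j+1};\Xi\mid\mathcal C_k,e_{j+1})\le2N.$$
Fix a $k$ whose term is at most $2N/L$, and call $\mathcal C:=\mathcal C_k$ the *context*. Define
$$\theta_e:=\Pr[e\subseteq U\mid\mathcal C,\ e_{j+1}=e],$$
with an arbitrary value if the condition is impossible. By Pinsker's inequality,
$$\mathbb E\,\big|\Pr[b_{j+1}=1\mid\mathcal C,e_{j+1},\Xi]-\theta_{e_{j+1}}\big|\le\xi. \tag{8}$$
The same bound holds with $U\cap W'$ in place of $\Xi$. By $(*)$, it then reads
$$\mathbb E\,\big|p_k(e_{j+1})-\theta(e_{j+1},U)\big|\le\xi. \tag{9}$$

**The factor.** Fix a value of the context that is compatible with $\mathcal E$. For an odd set $U'\subseteq W$, let $f(U')$ be the sum of $f_R(U)\mathbf 1_{\mathcal E}$ over the $2^k$ choices of $b_1,\dots,b_k$. Here $U\cap W=U'$, and the context supplies the rest of $U$. This is well defined because, given the context, $\mathcal E$ depends only on $U$.

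For a perfect matching $M'$ of $W$, let $g(M')$ be the sum of $g_R(M)$ over all completions $M$ of $M'\cup\{e_1,\dots,e_j\}$ by uncut edges. The context determines which completions these are.

There are $\binom m\ell2^m$ cuts with $\ell$ crossing edges for each matching. So an outcome of the experiment has probability proportional to
$$\frac{2^{-\ell}f_R(U)g_R(M)}{(\ell-\gamma)\binom m\ell(m-\ell)!}\ \propto\ \frac{2^{-\ell}\,\ell!}{\ell-\gamma}\,f_R(U)g_R(M).$$
The window edges can be ordered in $(N-\ell)!$ ways, and the later edges in $(m-j-N)!$ ways. Every pair $(U',M')$ has $\ell<N$, because $N$ is even. Hence, given the context and $\mathcal E$, the restriction of $(U,M)$ to $W$ has exactly the distribution (2) of the local factor $(f,g,\theta)$. Moreover, $e_{j+1}$ is a uniform uncut edge of $M'$.

On $\mathcal E$, the conditional law in (8) gives the actual value of $b_{j+1}$ the probability $f(U')/(f(U')+f(U'\triangle e_{j+1}))$. So (8) implies $\mathbb E[\mathbf 1_{\mathcal E}\cdot\text{defect}]\le N\xi$, and therefore
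$$\Pr[\mathcal E\text{ and defect}>\zeta]\le N\xi/\zeta. \tag{10}$$

**The family.** We take one local factor for each choice of the times, of $t$, and of the context, and keep those with defect at most $\zeta$. The weight of a factor is the unconditional probability that these times are drawn, that $\ell<N$, that $\mathcal E$ holds, and that this context occurs. These events are disjoint, so the weights sum to at most $1$.

We have $\mathbb E[\omega(\ell)]\ge1$, and outcomes with $\ell>N$ have no reward. By Lemma 16(a) and (10), the other omitted outcomes have probability at most $\eta/2+\nu N\xi/\zeta$. This is at most $\eta$ for large $L$, which proves Lemma 8(a).

### 4.5 Contribution of expensive pairs

Choose a test for each factor in the family, and use $\Phi:=0$ for all other contexts. Fix the times and $t$ as above. Suppose that $\mathcal E$ holds, that $\ell<N$, and that the pair in the window is expensive or unbalanced. Then one of the following events occurs, where $e$ ranges over the window edges.

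1. The pair in the window is unbalanced.
2. Time $i$ is cheap and $\sum_es_i(e)>(c+8\varepsilon)N$.
3. Some $e$ has $2\theta(e,U)>2p_i(e)+\varepsilon$.
4. $\Phi>2^{\varepsilon N}\prod_eq_i(e)$.

Indeed, if events 2–4 all fail, then $\Phi\prod_e2\theta(e,U)\le2^{\varepsilon N+\sum_es_i(e)}\le2^{(c+9\varepsilon)N}$.

*Event 1.* Given $\ell$, the size $|U\cap W|$ has mean $N$ and variance $N-\ell$. So the probability is at most $1/(\varepsilon^2N)$.

*Event 2.* This is the event of Lemma 16(b).

*Event 3.* The context is invariant under permuting the window edges. By (9) and Markov's inequality, the probability is at most $\frac{2N}\varepsilon(\xi+\rho_i)$, where $\rho_i$ is the quantity in Lemma 15(b) for $J:=2N+L$.

*Event 4.* Condition on $(R,U,Z,e_{\le i})$ and replace the next $J$ edges by the independent copies from Lemma 15(a). This changes the probability by at most the quantity $\tau_i$ in Lemma 15(a). Set $\Phi:=0$ if the copies intersect each other or $Z$.

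Now fix the copies that precede the window. The expectation of $\Phi/\prod_eq_i(e)$ is at most the expectation of $\Phi$ when the window edges are drawn independently from $\Pr[e_{i+1}=\cdot\mid U,e_{\le i}]$. By symmetry, this law gives equal probability to all available edges on the same side of $U$. Condition on the window edges being disjoint from each other, from $Z$ and from the earlier edges, and condition on their union. Then the context, and with it the test, is fixed, while the window edges form a uniform uncut matching of that union. By Definition 2 the expectation is at most $1$. So Event 4 has probability at most $2^{-\varepsilon N}+\tau_i$.

None of the four bounds depends on the tests or on the other sampled times. Summing over $t$ and averaging over the times gives $\nu$ times the average over a uniform time. By Lemmas 15 and 16,
$$\sum_a\pi_a\,\mu_a(\text{expensive or unbalanced})\le\nu\Big(\frac1{\varepsilon^2N}+\frac\eta{4\nu}+\frac{2N\xi}\varepsilon+2^{-\varepsilon N}\Big)+o(1).$$
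This is at most $\eta$ if first $N$, then $L$, and then $m$ are large. That proves Lemma 8(b), and with it Theorems 5 and 1. ∎

## 5 Consequences for approximations and tours

*Proof of Corollary 3.* For an odd set $U$, let $U^*$ be the smaller of $U$ and $V\setminus U$, and let $E(U^*)$ be the edges inside it. The inequality $x(E(U^*))\le\frac{|U^*|-1}2$ is valid for $P_M(n)$. Since $|U^*|\le n/2$, the polytope $K$ satisfies
$$x(E(U^*))\le\frac{|U^*|-1}2+\frac\alpha4.$$
A perfect matching $M$ belongs to $K$ and has $(|U^*|-\ell(U,M))/2$ edges inside $U^*$. Its slack is therefore $\frac12S^\gamma_{UM}$ with $\gamma=1-\frac\alpha2\in(0,1)$. Apply Theorems 4 and 5. ∎

*Proof of Corollary 2.* We adapt the reduction of [Yan91]. Let $n'$ be the largest even integer with $2n'\le n$. Choose disjoint sets $A,A'$ of $n'$ nodes each, and join them by $n'$ disjoint paths that cover all nodes. Consider the tours that contain these paths and otherwise use only edges inside $A$ or inside $A'$. They span a face of the TSP polytope. Each such tour induces a perfect matching on $A$, and every perfect matching on $A$ extends to such a tour. So the face projects onto $P_{PM}(n')$, and Theorem 1 applies. ∎

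It remains open whether $\mathrm{xc}(P_{PM}(n))=2^{n/2-o(n)}$.
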